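\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}

\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On the exact speed of cascading rollback synchronization\\ in networks with large fan-out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of different processors synchronized by rollback, with
antimessages and all the cascades they cause. Local times advance by unit
steps, a message is stamped with the end of the step that produces it, and
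communication and rollback take no time. There are finitely many types of
processors, step durations are unbounded, and an exponential moment condition
holds. For connected networks we find the exact speed of every processor in
the limit where messages are spread over many possible recipients. In this
limit antimessages reduce the speed by at most a factor of two, and an
arbitrarily weak feedback can destroy the cluster behavior of a cascade.
\end{abstract}

\section{Introduction}

In a parallel simulation run under the Time Warp protocol \cite{Je}, every
processor keeps a local time and computes without waiting for the others. When
a message arrives too late, its recipient is \emph{rolled back}. The recipient
must then withdraw, by means of \emph{antimessages}, whatever it sent during
the discarded work. An antimessage may roll back its own recipient, so one late
message can start a cascade that runs through much of the network. The basic
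performance question is how fast the local times grow in spite of these losses.

Earlier work falls into three groups. The first, which goes back to Mitra and
Mitrani \cite{MM}, gives exact results for two processors. The second deals
with many processors by approximations \cite{GAF} or by upper and lower bounds
\cite{Ni,FK}. It includes the efficiency conditions of Lubachevsky, Weiss and
Shwartz \cite{LWS}, who already compared trees of rollbacks with branching
random walks. The third group studies mean-field particle systems in which a
synchronization involves a single pair \cite{MSh,GJM,BS}. For such systems
Groisman, Jonckheere and Mart\'{\i}nez \cite{GJM} and Baryshnikov and Stolyar
\cite{BS} proved that the speed converges to that of a branching process. These
are the results closest to ours. Their particles are identical, there are no
antimessages, and the proofs rely on monotonicity. We know of no earlier exact
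limiting speed for a many-processor network with both cycles and cascading
rollbacks.

Our starting point is the paper of Manita and Simonot \cite{MS}. They asked for
the speeds when the processors are different, the graph is not complete, and
multiple rollbacks are retained. For chains of two or three processors with
distinct rates they showed that each processor moves at the least proper speed
among itself and its predecessors. They conjectured the same for every such
chain.

We treat networks with arbitrary cycles, made of finitely many types of
processors. Theorem~\ref{t:main} gives a lower bound for each speed in terms of
the spectral radius of an explicit matrix. The bound holds for every finite
network of our model. For connected networks it becomes exact as the fan-out
tends to infinity, uniformly in the size and shape of the network. Here a large
fan-out means many \emph{possible} recipients; the mean number of messages per
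step stays fixed.

For example, take identical processors with exponential steps of rate
$\lambda$ on any strongly connected directed graph. Let each send, at the end
of a step, $m$ messages to independently and uniformly chosen out-neighbors. As
the least out-degree tends to infinity, the limiting speed is
\begin{equation}\label{eq:hom}
 v=\lambda\,\sup_{r>1+2m}\ \frac{(r-1)(r-1-2m)}{r\,(r-1-m)\,\log r}\,.
\end{equation}
The general formula has two further consequences, both in the limit of large
fan-out. Antimessages cost at most a factor of two in speed, and this constant
is sharp. Also, the minimum rule of \cite{MS} holds for cascades of large
groups of processors, but an arbitrarily weak feedback can make it wrong by an
arbitrarily large factor.

We assume that communication and rollback are instantaneous, that step
durations are unbounded, and that an exponential moment is finite. One
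convention differs from \cite{MS}. A message produced during the step
$n\to n+1$ carries here the timestamp $n+1$, as in models where messages are
sent at the end of a step. In \cite{MS} it carries the timestamp $n$, and our
theorem does not cover that rule.

The proof has two ingredients. First, we construct the process in the order of
local time instead of real time. In this order the messages waiting to be
cancelled are independent of the moments of their cancellation. This leads to a
branching random walk with two kinds of particles. Second, we must show that
the delays predicted by this walk really occur. An extra rollback can replace a
long execution by a short one, so there is no pathwise monotonicity to use.
Instead we compare the system with a copy from which one message has been
deleted.

Section~\ref{s:model} describes the model and Section~\ref{s:constr}
constructs it. Section~\ref{s:speeds} contains the main theorem and its proof,
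except for one proposition, which is proved in Section~\ref{s:tree}.
Section~\ref{s:cases} derives \eqref{eq:hom} and the factor two.
Section~\ref{s:concl} discusses clusters and open questions. The result on
branching random walks that we use is stated in the Appendix.

\section{Description of the model}\label{s:model}

\subsection{General model}

There are $N$ processors. Processor $j$ has a local time
$x_j(t)\in\{0,1,\ldots\}$, and while $x_j=n$ it is executing \emph{step $n$}.
All processors begin step $0$ at time $0$. A step may have to be executed many
times. Each execution on $j$ is governed by a fresh random \emph{record}
\[
 \bigl(\tau;\ (\sigma_1,J_1),\ldots,(\sigma_\nu,J_\nu)\bigr),\qquad
 0\le\nu<\infty,\quad 0\le\sigma_k\le\tau<\infty ,
\]
whose law depends only on $j$. Here $\tau\ge0$ is a duration and the $J_k$ are
processors. The rules are as follows.

1) An execution of step $n$ that begins at time $s$ sends, at time
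$s+\sigma_k$, a message with timestamp $n+1$ to $J_k$. At time $s+\tau$ it is
completed and step $n+1$ begins.

2) Messages and antimessages are both called \emph{signals}, and they arrive
instantly. A signal to $j$ with timestamp $n>x_j$ has no effect. If $n\le x_j$,
then $j$ abandons the execution in progress, sets $x_j=n$ and begins step $n$
anew. At the same instant it cancels all its messages with timestamps greater
than $n$ that have been sent and not yet cancelled. For each of them it sends
an antimessage with the same timestamp and the same recipient.

Rule 2 applies in turn to these antimessages, which produces the cascades.

We call the model \emph{exponential} if $\tau$ is exponential and messages are
produced in one of two ways. In the first, all $\sigma_k$ equal $\tau$ and the
list of recipients is independent of $\tau$. This gives self-initiating models
of the kind studied in \cite{Ni,FK}. In the second, messages form Poisson flows
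on $[0,\tau]$, as in \cite{MS}.

\subsection{Types and diffuse networks}

The \emph{pattern} of a record is obtained by replacing each recipient $J_k$ by
its type $b_k$. We fix a finite set of types and, for each type $a$, a law
$\sP_a$ of patterns. A \emph{network} is a system as above in which every type
is present and the patterns of each processor of type $a$ have law $\sP_a$.
Processors of one type may choose their recipients in different ways. Any
finite system fits this description if each processor is given its own type.

Put
\[
 \varphi_a(\alpha)=\sE_a e^{\alpha\tau},\qquad
 \psi_{ab}(\alpha)=\sE_a\sum_{k:\,b_k=b}e^{\alpha\sigma_k},\qquad
 m_{ab}=\psi_{ab}(0).
\]
Throughout the paper we assume:
\begin{itemize}
\item[(A1)] for some $\alpha>0$, all $\varphi_a(\alpha)$ and
 $\psi_{ab}(\alpha)$ are finite;
\item[(A2)] $\sP_a(\tau>t)>0$ for every type $a$ and every $t$.
\end{itemize}
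Both hold in exponential models.

Draw an edge $a\to b$ when $m_{ab}>0$. The strongly connected components of
this graph are called \emph{classes}. We write $C'\preceq C$ if $C'=C$ or a
path leads from $C'$ to $C$. A class is \emph{trivial} if it consists of one
type $a$ with $m_{aa}=0$.

Similarly, draw an edge $i\to j$ between processors if a record of $i$ contains
a message to $j$ with positive probability. A network is \emph{connected} if,
whenever a path of positive length leads from type $a$ to type $b$, a path
leads from every processor of type $a$ to every processor of type $b$. It is
\emph{$\delta$-diffuse} if every message addressed within the class of its
sender satisfies
\begin{equation}\label{eq:diffuse}
 \sP\bigl(J_k=j\ \big|\ \text{the pattern and the other recipients of the record}\bigr)
 \le\delta\qquad\text{for all }j .
\end{equation}
For instance, \eqref{eq:diffuse} holds if recipients are chosen independently
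and uniformly from sets of at least $1/\delta$ neighbors. No relation between
$N$ and $\delta$ is imposed, and in-degrees are unrestricted.

\section{Construction in the order of local time}\label{s:constr}

To an execution of step $n$ on $j$ we attach its \emph{life interval} $[s,w)$.
Here $s$ is the time at which it begins, and $w\le\infty$ is the first later
time at which $j$ receives a signal with timestamp at most $n$. Thus an
execution stays alive after its completion, until it is discarded.

On each processor, step $0$ has the single life interval $[0,\infty)$. Given
all life intervals of step $n$, rules 1 and 2 determine those of step $n+1$ as
follows.
\begin{itemize}
\item[(i)] Each interval of step $n$ receives an independent record.
\item[(ii)] The execution with interval $[s,w)$ sends its $k$th message at time
 $s+\sigma_k$, provided $s+\sigma_k<w$. If $w<\infty$, it sends at time $w$ an
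 antimessage for each message it has sent.
\item[(iii)] If $s+\tau<w$, cut $[s+\tau,w)$ at the times when its processor
 receives signals with timestamp $n+1$. The nonempty pieces, closed on the
 left, are life intervals of step $n+1$.
\end{itemize}
Then $x_j(t)$ is the supremum of those $n$ for which $t$ lies in a life
interval of step $n$ on $j$. We take this recursion as the formal definition of
the process. It settles simultaneous events in favor of the smaller timestamp.

By induction, each processor has finitely many intervals of step $n$. They are
disjoint, and exactly one is unbounded. We call the corresponding execution
\emph{final} and denote its starting time by $L_j^n$. Let $\cF_n$ be generated
by the records of the executions of steps $0,\ldots,n-1$.

\begin{lemma}\label{l:basic}\leavevmode
\begin{enumerate}
\item The life intervals of step $n$ are $\cF_n$-measurable. Given $\cF_n$,
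 their records are independent and have their original laws. In particular,
 the records of the final executions on one processor are i.i.d.
\item $L_j^{n+1}$ is at least the completion time of the final execution of
 step $n$ on $j$. Also $x_j(t)\ge n$ for all $t\ge L_j^n$.
\item If a signal with timestamp $n$ passes from $i$ to $j$ at time $t$, then
 $t\le L_i^n$ and $t\le L_j^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 1 and 2 are read off from (i)--(iii). In item 3, the signal comes from an
execution of step $n-1$ on $i$. The non-final ones end by time $L_i^{n-1}$, and
the final one sends nothing after its completion. Hence $t\le L_i^n$. If
$t>L_j^n$, the signal would cut the final interval of step $n$ on $j$, which is
impossible.
\end{proof}

The important point in item 1 is that the \emph{end} of a life interval, as
well as its start, is known before the record is drawn.

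\section{Speeds of the processors}\label{s:speeds}

For a class $C$, form the matrices
$\Phi=\operatorname{diag}(\varphi_a(\alpha))$, $\Psi=(\psi_{ab}(\alpha))$ and
$M=(m_{ab})$, with indices in $C$. Let $\rho_C(\alpha)$ be the spectral radius
of
\begin{equation}\label{eq:Q}
 Q_C(\alpha)=\begin{pmatrix}\Phi+\Psi&\Psi\\ M&I+M\end{pmatrix},
\end{equation}
with $\rho_C(\alpha)=\infty$ if an entry is infinite. For a processor $j$ of
class $C$ define
\begin{equation}\label{eq:v}
 c_C=\inf_{\alpha>0}\frac{\log\rho_C(\alpha)}{\alpha},\qquad
 v_j=\min_{C'\preceq C}\frac1{c_{C'}} .
\end{equation}
By (A1), (A2) and Jensen's inequality, $0<\sE_a\tau\le c_C<\infty$ for
$a\in C$. For a trivial class $\rho_C=\varphi_a$, so $c_C=\sE_a\tau$.

\begin{theorem}\label{t:main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item In every network, $\liminf_{t\to\infty}x_j(t)/t\ge v_j$ almost surely for
 all $j$.
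\item For every $\eps>0$ there is $\delta>0$, depending only on $\eps$ and the
 laws $\sP_a$, such that in every connected $\delta$-diffuse network
 \[
  \lim_{t\to\infty}\sP\Bigl(\Bigl|\frac{x_j(t)}{t}-v_j\Bigr|>\eps\Bigr)=0
  \qquad\text{for all }j .
 \]
\end{enumerate}
\end{theorem}

We call $v_j$ the \emph{limiting speed}. The limits are taken in the order
$t\to\infty$, then $\delta\to0$. The theorem does not assert that $x_j(t)/t$
converges in a fixed network.

When studying a class $C$, we write $V$ for the set of its processors and put
\[
 T_n=\max_{j\in V}L_j^n .
\]
The classes strictly preceding $C$ form an autonomous system. We generate its
whole history first and condition on it. It then supplies $V$ with a fixed
family of signals, finitely many for each timestamp, and Lemma~\ref{l:basic}
remains valid on $V$. Signals that leave $V$ never influence $V$ and are
ignored.

\paragraph{Proof of Theorem~\ref{t:main} (item 1).}
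Let $\theta_n$ be the maximum of $L_i^n$ over the processors of the classes
strictly preceding $C$, with $\theta_n=0$ if there are none. We show that
almost surely
\begin{equation}\label{eq:upper}
 \limsup_n T_n/n\le\max\bigl(c_C,\ \limsup_n\theta_n/n\bigr).
\end{equation}
Induction over the classes then gives $\limsup_n L_j^n/n\le1/v_j$, and item 1
follows from Lemma~\ref{l:basic}(2).

Fix $\alpha>0$ with $Q=Q_C(\alpha)$ finite. Call an execution of step $n$
\emph{late} if its life interval $[s,w)$ has $w>\theta_n$. Define row vectors
indexed by $a\in C$ by
\[
 \bu_n(a)=\sE\sum e^{\alpha s},\qquad
 \bw_n(a)=\sE\sum_{w<\infty}e^{\alpha w},
\]
where the sums run over the late executions of step $n$ on processors of type
$a$. Let $\by_{n+1}(b)$ be the expected sum of $e^{\alpha t}$ over the signals
with timestamp $n+1$ that reach processors of type $b$ at times
$t>\theta_{n+1}$.

By Lemma~\ref{l:basic}(3), these signals originate in $V$. Since
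$\theta_{n+1}\ge\theta_n$, they come from late executions of step $n$. Bound
the messages and antimessages of such an execution by the full list in its
record. Lemma~\ref{l:basic}(1) then gives, componentwise,
\begin{equation}\label{eq:y}
 \by_{n+1}\le\bu_n\Psi+\bw_nM .
\end{equation}

On each processor, at most one late execution of step $n+1$ begins at or before
$\theta_{n+1}$. Every other one begins at the completion of a late execution of
step $n$, or at a signal counted in $\by_{n+1}$. A finite end of a late
execution of step $n+1$ is either the end of a late execution of step $n$, or
the time of such a signal. Distinct executions of one step on one processor
have distinct starts and distinct ends. Therefore
\[
 \bu_{n+1}\le\bu_n\Phi+\by_{n+1}+Ne^{\alpha\theta_{n+1}}\mathbf 1,\qquad
 \bw_{n+1}\le\bw_n+\by_{n+1}.
\]
Since $\bu_0\le N\mathbf 1$ and $\bw_0=0$, these inequalities and \eqref{eq:y}
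yield
\[
 (\bu_n,\bw_n)\le N\sum_{k=0}^n e^{\alpha\theta_k}\,(\mathbf 1,0)\,Q^{\,n-k}.
\]
Final executions are late, so $\sE e^{\alpha T_n}\le\sum_a\bu_n(a)$. If
$\gamma$ exceeds both $\alpha^{-1}\log\rho_C(\alpha)$ and
$\limsup_n\theta_n/n$, it follows that
$\sE e^{\alpha T_n}=O(ne^{\alpha\gamma n})$. Markov's inequality and the
Borel--Cantelli lemma give $\limsup_n T_n/n\le\gamma$. This proves
\eqref{eq:upper}.\qed

\medskip
The main work for item 2 is the following statement, proved in
Section~\ref{s:tree}.

\begin{prop}\label{p:lower}
Let $C$ be a nontrivial class and let $\eta>0$. There is $\delta>0$, depending
only on $\eta$ and the laws $\sP_a$, such that in every $\delta$-diffuse
network $\liminf_n T_n/n\ge c_C-\eta$ almost surely.
\end{prop}

\paragraph{Proof of Theorem~\ref{t:main} (item 2).}
Take a small $\eta>0$ and a $\delta$ that serves for all nontrivial classes.
For each processor $j$ of a trivial class $C$, Lemma~\ref{l:basic} and the law
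of large numbers give $\liminf_n L_j^n/n\ge c_C$.

Let $i\to j$ be an edge, and let $n'$ be the last step before $n$ whose final
execution on $i$ sends a message to $j$. The final records are i.i.d., so
$n'/n\to1$ almost surely. By Lemma~\ref{l:basic}(3),
$L_j^n\ge L_j^{n'+1}\ge L_i^{n'}$. Iterating along paths, we see that if $j$ is
reachable from $i$, then for every $\zeta\in(0,1)$ we have
$L_j^n\ge L_i^{\lfloor\zeta n\rfloor}$ for all large $n$. Put $\bar c=1/v_j$.
Connectedness, Proposition~\ref{p:lower} and the proof of item 1 now give
\begin{equation}\label{eq:L}
 \bar c-\eta\le\liminf_n L_j^n/n\le\limsup_n L_j^n/n\le\bar c
 \qquad\text{almost surely.}
\end{equation}

It remains to pass to $x_j(t)$. Fix $t$. Let $\tau_k$ be the duration in the
record of the execution of step $k$ on $j$ that is alive at time $t$. If there
is none, take an independent copy. By Lemma~\ref{l:basic}(1) the $\tau_k$ are
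i.i.d.; denote their mean by $\mu>0$. Put
\[
 l=\lfloor t/(\bar c+\eta)\rfloor,\qquad r=\lceil4\eta t/(\bar c\mu)\rceil .
\]
By \eqref{eq:L}, the event $0\le t-L_j^l\le3\eta t/\bar c$ has probability
tending to one. On this event $x_j(t)\ge l$. If moreover $x_j(t)\ge l+r$, the
living executions of steps $l,\ldots,l+r-1$ were completed one after another
within $[L_j^l,t]$. Hence
\[
 \tau_l+\cdots+\tau_{l+r-1}\le3\eta t/\bar c ,
\]
and the probability of this inequality tends to zero by the law of large
numbers. Thus $l\le x_j(t)<l+r$ with probability tending to one. Item 2 follows
if $\eta$ is small enough in terms of $\eps$ and the laws $\sP_a$.\qed

\section{Construction of a tree of delays}\label{s:tree}

In this section we prove Proposition~\ref{p:lower}. Write $c=c_C$. Only
processors in $V$ and messages within $V$ are considered.

We follow the consequences of one late message for a fixed number of steps.
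They will form a tree in which no processor occurs twice. We show that, with
high probability, either the tree develops undisturbed, or very many
processors are late. Each alternative produces the required delay.

\subsection{The branching random walk and the constants}

Consider particles on the real line, called \emph{starts} and \emph{ends}, each
with a type in $C$. A \emph{pair} is a start and an end of the same type at the
same position. In each generation, a particle of type $a$ at position $t$ draws
an independent pattern from $\sP_a$ and is replaced as follows.
\begin{itemize}
\item A start produces a start of type $a$ at $t+\tau$ and, for each $k$ with
 $b_k\in C$, a pair of type $b_k$ at $t+\sigma_k$.
\item An end produces an end of type $a$ at $t$ and, for each $k$ with
 $b_k\in C$, a pair of type $b_k$ at $t$.
\end{itemize}
The matrix of Laplace transforms of this walk is $Q_C(\alpha)$. Since $C$ is
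nontrivial, the matrix is irreducible. Its diagonal is positive, so it is
primitive. Every particle has a child and has more with positive probability,
so the walk is supercritical and never dies out. Thus Theorem~\ref{t:big} of
the Appendix applies.

Start from one pair at the origin. Let $B_H$ be the position of the rightmost
start in generation $H$, so that $B_H/H\to c$ almost surely. Let $\Pi_H$ be the
number of pairs born in generations $0,\ldots,H$.

Fix $0<\eps<\min(c,1/5)$ and put
$p=\min_{a\in C}\sP_a(b_k\in C\text{ for some }k)>0$. Choose positive integers
$G,H,R,K$ and a number $\delta>0$, in this order, so that for every initial
type
\begin{gather*}
 (1-p)^G\le\eps,\qquad H\ge(G+1)/\eps,\qquad
 \sP\bigl(B_H<(c-\eps)H\bigr)\le\eps,\qquad \sP(\Pi_H>R)\le\eps,\\
 K>R,\qquad \max_{a\in C}\sP_a(\tau<cH)^{K-R}\le\eps,\qquad
 R^2\delta+\sqrt{KR^3\delta}\le\eps .
\end{gather*}
The choice of $K$ is possible by (A2). None of these constants depends on the
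network.

\subsection{The seed and the shadow system}

Consider the final execution of step $n$ that begins at time $T_n$, breaking
ties by the number of the processor. Call $n$ a \emph{seeding step} if its
record contains a message within $V$. Given $\cF_n$, this has probability at
least $p$.

Suppose that $n$ is a seeding step, and call the first such message in the
record the \emph{seed}. It is sent at a time $t_*\ge T_n$ to a processor $J$,
and it is never cancelled. Let $\cG$ be generated by $\cF_n$ and by all the
records of step $n$, with only the value of $J$ concealed. The time $t_*$ and
the type of $J$ are $\cG$-measurable. Until the end of
Subsection~\ref{ss:compare}, all probabilities are conditional on $\cG$. By
\eqref{eq:diffuse}, $J$ takes each value with probability at most $\delta$.

We generate the later steps from an array of independent records
\[
 \xi=\bigl(\xi(i,k,r):\ i\in V,\ k>n,\ r\in\mathbb Z\bigr),
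\]
independent of $\cG$ and $J$, where $\xi(i,k,r)$ has the law of a record of
$i$. The executions of step $k$ on $i$ that begin before $t_*$ receive the
entries $r=0,-1,\ldots$, from the latest to the earliest. The others receive
$r=1,2,\ldots$ in chronological order. This assignment depends only on earlier
steps, so the process has the correct law.

The \emph{shadow system} is built in the same way from the same array, except
that the seed is not delivered. It is a function of $\cG$ and $\xi$ and does
not involve $J$. Put $n^*=n+1+H$, and for $n\le k\le n^*$ let
\[
 D_k=\{i\in V:\ L_i^k\ge t_*\}.
\]
Let $D_k^-$ be the corresponding set in the shadow system. Both families
increase with $k$, and $D_n=D_n^-$.

\subsection{Definition and properties of the tree}

For $j\in V$ we build from $\xi$ a finite tree $\cT(j)$. Its nodes are labelled
by triples (processor, level, time), and the root is $(j,n+1,t_*)$. To a node
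$(i,l,t)$ attach the times
\[
 s_l=t,\qquad s_{k+1}=s_k+\bigl(\text{duration in }\xi(i,k,1)\bigr),
 \qquad l\le k<n^* .
\]
For each $k$ with $l\le k<n^*$, the node has the following children:
\begin{itemize}
\item a \emph{message child} $(i',k+1,s_k+\sigma)$ for every message
 $(\sigma,i')$ in $\xi(i,k,1)$;
\item an \emph{antimessage child} $(i',k+1,t)$ for every message $(\sigma,i')$
 in $\xi(i,k,0)$.
\end{itemize}
Let $V(j)$ be the set of processors in the tree, and let $S(j)$ be the maximum
of $s_{n^*}$ over its nodes. The tree is \emph{simple} if different nodes have
different processors. We call $j$ \emph{good} if $\cT(j)$ is simple, has at
most $R$ nodes, and satisfies $S(j)\ge t_*+(c-\eps)H$.

\begin{lemma}\label{l:good}
$\sP(J\text{ is not good})\le2\eps+R^2\delta$.
\end{lemma}

\begin{proof}
Explore the tree from the root. At a node $(i,l,t)$, first reveal the patterns
of $\xi(i,k,0)$ and $\xi(i,k,1)$ for $l\le k<n^*$. Then reveal their recipients
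one at a time. Until a processor is repeated, each record is examined for the
first time. The patterns are then independent with the laws $\sP_a$.

Up to the first repetition the exploration therefore reproduces the branching
random walk. A node $(i,l,t)$ is a pair born in generation $l-n-1$ at position
$t-t_*$. Its line of starts uses the records $\xi(i,k,1)$, and its line of ends
uses the records $\xi(i,k,0)$. After a repetition, complete the walk with
independent patterns.

By \eqref{eq:diffuse}, each of the first $R$ nodes repeats an earlier processor
with conditional probability at most $R\delta$. If none does, and if
$\Pi_H\le R$ and $B_H\ge(c-\eps)H$, then $J$ is good.
\end{proof}

The sets $D_k^-$ depend on the same array as the tree. The next lemma shows
that this dependence is harmless.

\begin{lemma}\label{l:avoid}
Let $D\subset V$ be a function of $\cG$ and $\xi$ with $|D|\le K$. Then
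\[
 \sP\bigl(J\text{ is good},\ V(J)\cap D\ne\varnothing\bigr)\le\sqrt{KR^3\delta}.
\]
\end{lemma}

\begin{proof}
Put $Z_i=\sP(J\text{ is good},\ i\in V(J)\mid\xi)$. By the Cauchy--Schwarz
inequality, the probability in question is at most
\[
 \sE\sum_{i\in D}Z_i\le\Bigl(K\,\sE\sum_{i\in V}Z_i^2\Bigr)^{1/2}.
\]
Let $J'$ be a copy of $J$, independent of $J$ and $\xi$. Then
\[
 \sE\sum_{i\in V}Z_i^2
 =\sE\bigl[\,|V(J)\cap V(J')|\,;\ J\text{ and }J'\text{ are good}\,\bigr].
\]
Explore $\cT(J)$ first. This reveals only records of processors in $V(J)$.
Suppose that $J$ is good. Now reveal $J'$ and explore $\cT(J')$. Stop when a
processor of $V(J)$ appears, when a processor is repeated, or when $R$ nodes
have been found. Up to that moment every record is examined for the first time.
So each node lies in $V(J)$ with conditional probability at most $R\delta$.

Hence the probability that $J$ and $J'$ are good and their trees share a
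processor is at most $R^2\delta$. On this event they share at most $R$
processors. Therefore $\sE\sum_iZ_i^2\le R^3\delta$.
\end{proof}

\subsection{Comparison of the two systems}\label{ss:compare}

\begin{lemma}\label{l:compare}
Let $n\le h\le n^*$. Suppose that $\cT(J)$ is simple and
$V(J)\cap D_h^-=\varnothing$.
\begin{enumerate}
\item If $h=n^*$, then $T_{n^*}\ge S(J)$.
\item If $h<n^*$, then $D_{h+1}\supset D_{h+1}^-\setminus V(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the following statement by induction on $k=n,\ldots,h$.
\begin{quote}
$(*_k)$ The executions of step $k$ and their records are the same in both
systems, with one exception for each node $(i,l,t)$ with $l\le k$. The final
shadow execution on $i$, whose record is $\xi(i,k,0)$, ends at time $t$ in the
true system. It is followed there by a final execution that begins at $s_k$ and
has the record $\xi(i,k,1)$.
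\end{quote}
No node has level $n$, so $(*_n)$ holds.

Assume $(*_k)$, with $k<n^*$. The signals with timestamp $k+1$ can differ in
the two systems only through the seed (if $k=n$) and through the exceptional
executions. All signals concerned are addressed to processors in $V(J)$. By
(iii), every processor outside $V(J)$ has the same executions of step $k+1$ in
both systems. For $k=h$ this gives item 2.

Now let $k<h$. No $i\in V(J)$ belongs to $D_{k+1}^-$. So, in the shadow system,
the final execution of step $k+1$ on $i$ begins before $t_*$, and its record is
$\xi(i,k+1,0)$. By Lemma~\ref{l:basic}, the final shadow execution of step $k$
on $i$ is completed before $t_*$. By the same lemma, no shadow signal with
timestamp $k+1$ reaches $i$ at or after $t_*$.

All times in the tree are at least $t_*$. Hence each execution truncated in
$(*_k)$ has already sent all its messages, and it cancels all of them at time
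$t$. Each new final execution sends all its messages and cancels none. Thus the
true signals with timestamp $k+1$ are the shadow signals together with one
signal to $i$ at time $t$ for each node $(i,k+1,t)$.

Apply (iii) to the processor of a node $(i,l,t)$, recalling that the tree is
simple.
\begin{itemize}
\item If $l>k+1$, nothing changes.
\item If $l=k+1$, the extra signal cuts the final shadow interval of step $k+1$
 at $t=s_{k+1}$.
\item If $l\le k$, that interval ends at $t$, together with the truncated
 execution of step $k$. The new execution of step $k$ is completed at
 $s_{k+1}$, and no signal cuts $[s_{k+1},\infty)$.
\end{itemize}
In the last two cases the starts before $t_*$ are unchanged, and exactly one
execution begins at or after $t_*$. It receives the record $\xi(i,k+1,1)$. This
proves $(*_{k+1})$.

If $h=n^*$, then $(*_{n^*})$ gives $L_i^{n^*}=s_{n^*}$ at every node, which is
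item 1.
\end{proof}

\begin{lemma}\label{l:delay}
$\sP\bigl(T_{n+H+2}\ge T_n+(c-\eps)H\bigr)\ge1-4\eps$.
\end{lemma}

\begin{proof}
Let $h$ be the largest index in $[n,n^*]$ with $|D_h^-|<K$, and put $D=D_h^-$.
If there is no such index, put $D=\varnothing$. By Lemmas~\ref{l:good}
and~\ref{l:avoid}, with probability at least $1-3\eps$ the processor $J$ is
good and $V(J)\cap D=\varnothing$. On this event there are three cases.

a) If $h=n^*$, Lemma~\ref{l:compare}(1) gives $T_{n^*}\ge t_*+(c-\eps)H$.

b) If $h<n^*$, Lemma~\ref{l:compare}(2) gives $|D_{n^*}|\ge|D_{h+1}|\ge K-R$.

c) If $h$ does not exist, then $|D_{n^*}|\ge|D_n|=|D_n^-|\ge K$.

The set $D_{n^*}$ is $\cF_{n^*}$-measurable. On its processors the final
executions of step $n^*$ begin at or after $t_*$. By Lemma~\ref{l:basic} and
the choice of $K$,
\[
 \sP\bigl(|D_{n^*}|\ge K-R,\ \ T_{n^*+1}<t_*+cH\bigr)\le\eps .
\]
Since $t_*\ge T_n$ and $n^*+1=n+H+2$, the lemma follows.
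\end{proof}

\subsection{Proof of Proposition~\ref{p:lower}}

Put $H'=G+H+1$ and fix $n_0$. Given $\cF_{n_0}$, one of the steps
$n_0,\ldots,n_0+G-1$ is a seeding step with probability at least $1-\eps$. The
event that $n$ is the first of them belongs to the corresponding
$\sigma$-field $\cG$. Since $T_n$ is nondecreasing, Lemma~\ref{l:delay} gives
\[
 \sP\bigl(T_{n_0+H'}-T_{n_0}\ge(c-\eps)H\ \big|\ \cF_{n_0}\bigr)\ge1-5\eps .
\]
The event on the left is $\cF_{n_0+H'}$-measurable. Take
$n_0=0,H',2H',\ldots$ and apply the strong law for bounded martingale
differences to the indicators of these events. Almost surely,
\[
 \liminf_n\frac{T_n}{n}\ge(1-5\eps)(c-\eps)\frac{H}{H'}
 \ge\frac{(1-5\eps)(c-\eps)}{1+\eps}.
\]
For small $\eps$ this exceeds $c-\eta$. This proves Proposition~\ref{p:lower}
and completes the proof of Theorem~\ref{t:main}.\qed

\section{Explicit speeds and the cost of antimessages}\label{s:cases}

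\subsection{Case of identical processors}

In an exponential model with rates $\lambda_a$, both ways of producing messages
give
\begin{equation}\label{eq:exp}
 \varphi_a(\alpha)=\frac{\lambda_a}{\lambda_a-\alpha},\qquad
 \psi_{ab}(\alpha)=m_{ab}\,\varphi_a(\alpha)\qquad(\alpha<\lambda_a).
\end{equation}
For a Poisson flow of intensity $\beta_{ab}$ we have
$m_{ab}=\beta_{ab}/\lambda_a$.

\begin{cor}\label{c:hom}
In an exponential model with one type, rate $\lambda$ and a mean of $m>0$
messages per record, the limiting speed is given by \eqref{eq:hom}.
\end{cor}

\begin{proof}
By \eqref{eq:Q} and \eqref{eq:exp}, $r=\rho(\alpha)$ is the larger root of
\[
 r^2-(1+m)(1+\varphi)\,r+(1+2m)\,\varphi=0 .
\]
As $\alpha$ goes from $0$ to $\lambda$, this root increases continuously from
$1+2m$ to infinity. Solving for $\varphi$ gives
\[
 \frac{\alpha}{\lambda}=1-\frac1\varphi=\frac{(r-1)(r-1-2m)}{r\,(r-1-m)} .
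\]
Substitute this in $v=\sup_\alpha\alpha/\log\rho(\alpha)$.
\end{proof}

\subsection{The system without antimessages}

To measure the effect of cascades, delete the antimessages from (ii). A message
then rolls back only its recipient. Let $\rho_C^0(\alpha)$ be the spectral
radius of $\Phi+\Psi$, and define $c_C^0$ and $v_j^0$ from it as in
\eqref{eq:v}.

\begin{theorem}\label{t:two}
Assume {\rm(A1)} and {\rm(A2)}. For the system without antimessages,
Theorem~\ref{t:main} holds with $v_j^0$ in place of $v_j$. The two limiting
speeds satisfy
\[
 \tfrac12\,v_j^0\le v_j\le v_j^0 ,
\]
and the constant $\frac12$ cannot be increased.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{t:main} needs the following changes. In \eqref{eq:y}
the term $\bw_nM$ disappears, so the recursion for $\bu_n$ has the matrix
$\Phi+\Psi$.

In Section~\ref{s:tree} put $c=c_C^0$. Define $B_H$ using only those starts all
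of whose ancestors are starts. They form a branching random walk with the
matrix $\Phi+\Psi$, to which Theorem~\ref{t:big} applies. Keep $\Pi_H$,
$\cT(j)$ and $V(j)$ unchanged. Call a node \emph{active} if it is reached from
the root through message children only, and take the maximum $S(j)$ over active
nodes.

In $(*_k)$ the exceptions now occur only at active nodes. Signals that differ
between the two systems are still addressed to $V(J)$. For $k<h$ the truncated
executions have sent all their messages and cancel nothing. So the extra
signals correspond exactly to the active nodes of level $k+1$. The rest of the
proof is unchanged.

We turn to the inequalities. Since $\Phi+\Psi$ is a principal submatrix of
$Q_C$, we have $\rho_C^0\le\rho_C$. Suppose $\rho_C^0(\alpha)<\infty$, and let
$f$ be a positive right Perron vector of $\Phi+\Psi$. From $I\le\Phi$ and
$M\le\Psi$ we get $Mf\le\Psi f\le(\rho_C^0-1)f$. Hence
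\[
 Q_C\binom ff\le(2\rho_C^0-1)\binom ff,\qquad\text{so}\qquad
 \rho_C\le2\rho_C^0-1\le(\rho_C^0)^2 .
\]
Therefore $c_C^0\le c_C\le2c_C^0$.

For sharpness take one type. Let $\tau$ be exponential of rate $1$ with
probability $q$, and zero otherwise. Independently, with probability $m$, let
one message be sent at the end of the step. Then $\psi=m\varphi$, and
$\varphi(\alpha)=\infty$ for $\alpha\ge1$. For each $\alpha<1$ we have
$\varphi(\alpha)\downarrow1$ as $q\downarrow0$. Hence $c\to\log(1+2m)$ and
$c^0\to\log(1+m)$. The ratio of these limits tends to $2$ as $m\to0$.
\end{proof}

The loss can be much smaller than this worst case. In the setting of
Corollary~\ref{c:hom},
\[
 v^0=\lambda\sup_{r>1+m}\frac{r-1-m}{r\log r}.
\]
For $m=1$ the two formulas give $v\approx0.352\lambda$ and
$v^0\approx0.373\lambda$.

\section{Conclusions, conjectures and perspectives}\label{s:concl}

\subsection{Decomposition into groups}

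Formula \eqref{eq:v} is the cluster rule of \cite{MS} with classes in place of
processors. A class has the proper speed $1/c_C$, and it moves at the least
proper speed among itself and its predecessors. In a chain of single processors
all classes are trivial and \eqref{eq:diffuse} is vacuous. Then $x_j(t)/t$
converges in probability to $\min_{i\le j}1/\sE_i\tau$. For our timestamp rule
this is the formula conjectured in \cite{MS}.

For large groups the cluster rule is unstable. Consider an exponential model
with types $1,\ldots,d$, $d\ge2$, arranged in a cascade. This means that
$m_{a,a+1}>0$ for $a<d$, and that $m_{ab}=0$ unless $b\in\{a,a+1\}$. Each type
is then a class. Add a feedback by setting $m_{d1}=\eta\ge0$, and let $v(\eta)$
be the limiting speed of type $d$.

\begin{theorem}\label{t:feedback}
Let $\rho_a$ be the spectral radius for the class $\{a\}$ of the cascade. Then
\[
 \frac1{v(0)}=\max_a\,\inf_{\alpha>0}\frac{\log\rho_a(\alpha)}{\alpha},
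 \qquad
 \lim_{\eta\downarrow0}\frac1{v(\eta)}
 =\inf_{\alpha>0}\,\max_a\frac{\log\rho_a(\alpha)}{\alpha}.
\]
For every $\eps>0$ there is such a model with $d=2$ in which both types have
limiting speed $1$ when $\eta=0$, while $v(\eta)\le\eps$ for all $\eta>0$.
\end{theorem}

\begin{proof}
The first formula is \eqref{eq:v}. For $\eta>0$ there is a single class. Let
$\alpha<\min_a\lambda_a$. By \eqref{eq:exp}, as $\eta\downarrow0$ the matrix
\eqref{eq:Q} of this class decreases to a matrix that is block triangular when
ordered by types, with diagonal blocks $Q_{\{a\}}(\alpha)$. Its spectral radius
therefore decreases to $\max_a\rho_a(\alpha)$. For $\alpha\ge\min_a\lambda_a$
both quantities are infinite. Exchanging the infima over $\eta$ and $\alpha$
gives the second formula.

For the example take $\lambda_1=1$, $m_{11}=0$ and $m_{22}=m$. Choose
$\lambda_2$ so that \eqref{eq:hom} equals $1$. Without feedback both proper
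speeds are $1$. With feedback the spectral radius is infinite for
$\alpha\ge1$, and it is at least $1+2m$ for every $\alpha$. Hence
$v(\eta)\le1/\log(1+2m)$, and it remains to take $m$ large.
\end{proof}

In this example the fast group multiplies a delay into many late signals. Some
of them reach the slow group, where the longest of many executions creates a
larger delay. The feedback lets this cycle repeat. The mechanism is that of
anomalous spreading, found for population models in \cite{WLL} and for
branching random walks in \cite{Bi12}. The fan-out needed to observe it depends
on $\eta$.

\subsection{Open questions}

Our proof gives no rate of convergence in $\delta$. The theory of fronts with a
cutoff \cite{BD,BG} suggests that convergence is slow.

\begin{conj}
In the setting of Corollary~\ref{c:hom}, on the complete graph with $N$
vertices and independent uniform recipients, the speed exists and exceeds
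\eqref{eq:hom} by a quantity of order $(\log N)^{-2}$.
\end{conj}

It would also be interesting to treat the timestamp rule of \cite{MS}. Under
that rule, messages of step $n$ create further executions of the same step, and
a processor returned to $n$ keeps its earlier messages stamped $n$. The stock
of messages awaiting cancellation is then no longer one independent record, and
Lemma~\ref{l:basic}(1) is not available.

\appendix
\section{Appendix}

Consider a branching random walk on the line with finitely many kinds of
particles. Let $Q_{gg'}(\alpha)$ be the expected sum of $e^{\alpha z}$ over the
displacements $z$ of the children of kind $g'$ of a parent of kind $g$. Let
$\rho(\alpha)$ be the spectral radius of $Q(\alpha)$, taken to be infinite if
an entry is infinite.

\begin{theorem}[{Biggins \cite{Bi76}; see \cite[Proposition 2.2]{Bi12}}]\label{t:big}
Suppose that $Q(\alpha)$ is finite and primitive for some $\alpha>0$, that
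$\rho(0)>1$, and that the process survives with probability one. Fix any
initial kind and any kind $g$. Then the position of the rightmost particle of
kind $g$ in generation $n$, divided by $n$, converges almost surely to
\[
 \inf\Bigl\{y:\ \sup_{\alpha\ge0}\bigl(\alpha y-\log\rho(\alpha)\bigr)>0\Bigr\}
 =\inf_{\alpha>0}\frac{\log\rho(\alpha)}{\alpha}.
\]
\end{theorem}

\end{document}
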